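\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{On the Recovery Limit of Orthogonal Least Squares Beyond $1/\sqrt{K}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal least squares (OLS) reconstructs a sparse vector by selecting one
column of the sensing matrix at a time. For unit-norm columns and $K\ge4$, it is
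known to recover every $K$-sparse vector in $K$ iterations if
$\delta_{K+1}<1/\sqrt K$. We show that this is the case $L=1$ of the sufficient
condition
\[
\mu+\mu^2+\cdots+\mu^{L-1}+2\sqrt K\Big(\frac{\delta_{K+1}}{2}\Big)^{L}
+(L-1)\delta_{K+1}^2<1,
\]
where $\mu$ is the cumulative coherence and $L$ is any positive integer. The
known condition forces $\mu<1$. For fixed $\mu<1$, the new one admits isometry
constants of order $K^{-1/4}$, and of order $K^{-1/6},K^{-1/8},\ldots$ as $\mu$
decreases toward $1/2$. For every $\mu>1/2$, both the exponent and the leading
constant are optimal. We also find the exact threshold as a function of the
layer sizes in the graph of nonorthogonal columns. In particular, if each column
is nonorthogonal to at most $d$ others, the optimal threshold valid for all $K$
is $4/\sqrt{27d-3+O(1/d)}$.
\end{abstract}

\section{Introduction}

Orthogonal least squares (OLS) is a greedy method for finding a $K$-sparse
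vector $\x\in\mathbb R^n$ from the measurements
\[
\y=\A\x,\qquad \A\in\mathbb R^{m\times n}
\]
\cite{chen,rebollo}. Each iteration enlarges the estimated support by the index
that gives the best least squares fit (see Table~\ref{tab:ols}). We study OLS
with at most $K$ iterations. Throughout, $n>K$ and the columns of $\A$ have unit
$\ell_2$-norm.

\begin{table}[h]
\centering
\caption{OLS with at most $K$ iterations}\label{tab:ols}
\begin{tabular}{ll}
\hline
Start & $k=0$, $S^0=\emptyset$, $\rv^0=\y$.\\
While & $k<K$ and $\rv^k\ne\mathbf 0$:\\
 & let $s$ be the first index minimizing $\|\Pj^\perp_{S^k\cup\{s\}}\y\|_2$;\\
 & set $S^{k+1}=S^k\cup\{s\}$, $\rv^{k+1}=\Pj^\perp_{S^{k+1}}\y$, and increase $k$.\\
Return & the least squares estimate supported on $S^k$.\\
\hline
\end{tabular}
\end{table}

Guarantees for OLS are usually expressed through the restricted isometry
property (RIP). The RIP constant $\delta_K$ is the least $\delta$ such that
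\[
(1-\delta)\|\x\|_2^2\le\|\A\x\|_2^2\le(1+\delta)\|\x\|_2^2
\]
for all $K$-sparse $\x$ \cite{candes}. Wang and Li \cite{wangli} proved exact
recovery under $\delta_{K+1}<1/(\sqrt K+2)$, and Wen, Wang, and Zhang \cite{wen}
under $\delta_{K+1}<1/\sqrt{K+1}$. Kim, Wang, and Shim \cite{kws} reached
\begin{equation}\label{eq:kws}
\delta_{K+1}<C_K,\qquad C_1=1,\quad C_2=\tfrac23,\quad C_3=\tfrac47,\quad
C_K=\tfrac1{\sqrt K}\ \ (K\ge4),
\end{equation}
and showed that no better condition can be stated in terms of $\delta_{K+1}$
alone. For OLS and the related orthogonal matching pursuit (OMP), one can go
further by allowing more iterations \cite{zhang,livshitz,li} or by assuming that
the coefficients decay \cite{herzet,schnass}. We do neither.

A second classical guarantee uses the cumulative coherence
\[
\mu_1(K)=\max_{|S|=K}\ \max_{j\notin S}\ \sum_{i\in S}|\langle\av_i,\av_j\rangle|.
\]
Tropp \cite{tropp} proved that OMP succeeds if
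\begin{equation}\label{eq:tropp}
\mu_1(K)+\mu_1(K-1)<1,
\end{equation}
and this carries over to OLS by the work of Soussen et al.\ \cite{soussen}.
Condition~\eqref{eq:tropp} essentially asks for $\mu_1(K)<1/2$. Since
$\mu_1(K)\le\sqrt K\,\delta_{K+1}$, condition~\eqref{eq:kws} implies $\mu_1(K)<1$
when $K\ge4$.

Our first aim is to find the optimal RIP condition at each level of cumulative
coherence. Let $C_K(\mu)$ be the infimum of $\delta_{K+1}$ over the matrices with
$\mu_1(K)\le\mu$ on which OLS fails for some $K$-sparse vector. For $\mu>1/2$, let
$L$ be the least positive integer with $\mu+\cdots+\mu^L\ge1$. We prove that, as
$K\to\infty$,
\begin{equation}\label{eq:limit}
C_K(\mu)=(2+o(1))\left(\frac{1-\sum_{i=1}^{L-1}\mu^i}{2\sqrt K}\right)^{1/L}.
\end{equation}
The first three cases are
\[
C_K(\mu)\sim
\begin{cases}
K^{-1/2}, & \mu\ge1,\\
(2-2\mu)^{1/2}\,K^{-1/4}, & 0.618\ldots\le\mu<1,\\
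(4-4\mu-4\mu^2)^{1/3}\,K^{-1/6}, & 0.543\ldots\le\mu<0.618\ldots
\end{cases}
\]
Thus \eqref{eq:kws} is the first of infinitely many regimes, which accumulate at
Tropp's bound. The sufficient condition behind \eqref{eq:limit} is explicit and
nonasymptotic (Theorem~\ref{thm:suff}).

Our second aim is to use any orthogonality among the columns. We sort the support
by its distance from an incorrect column in the graph of nonorthogonal pairs, and
we determine the exact RIP threshold in terms of the sizes of the resulting
layers. For $K\ge2$, a single layer of size $K$ gives $C_K$, and every other case
gives a strictly larger constant. For matrices of bounded degree and for
convolutional dictionaries, this leads to guarantees that do not deteriorate
with $K$.

\section{Preliminaries}

The following notation refers to a set $S$ with $|S|=K$, an index $j\notin S$,
and a number $\delta\in(0,1)$ with $\delta_{K+1}\le\delta$.
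\begin{itemize}
\item $\av_i$ is a column of $\A$, $\A_T$ is the submatrix indexed by $T$,
$\e_i$ is a coordinate vector, and a prime denotes transposition.
\item $\Pj_T$ is the orthogonal projection onto the range of $\A_T$, and
$\Pj_T^\perp=\Id-\Pj_T$.
\item $\G$ is the Gram matrix of the columns in $\{j\}\cup S$, and $\E=\Id-\G$.
The matrix $\E$ has zero diagonal, spectral norm at most $\delta$, and absolute
column sums at most $\mu_1(K)$.
\item $\h=(\A_S'\A_S)^{-1}\A_S'\av_j$, and $\vv$ is the vector with $v_j=1$ and
$\vv_S=-\h$. Then
\begin{equation}\label{eq:Gv}
\G\vv=\gamma\e_j,\qquad \gamma=\|\Pj_S^\perp\av_j\|_2^2\in(0,1].
\end{equation}
\item The \emph{overlap graph} on $\{j\}\cup S$ joins two indices when their
columns are not orthogonal. The \emph{layer} $V_\ell$ consists of the indices at
distance $\ell$ from $j$. The \emph{profile} of $j$ is the list
$(|V_1|,\ldots,|V_L|)$ of the sizes of the nonempty layers other than
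$V_0=\{j\}$.
\end{itemize}

We need four lemmas. The first is the exact recovery condition of \cite{tropp},
established for OLS in \cite{soussen}. We include a short proof.

\begin{lemma}\label{lem:erc}
If $\|\h\|_1<1$ for every $j\notin S$, then OLS recovers every vector supported
in $S$ within $K$ iterations. If $\|\h\|_1>1$ for some $j$, then OLS fails for
some vector with support $S$.
\end{lemma}

\begin{proof}
Suppose that the current set $T$ lies in $S$ and that the residual $\rv$ is
nonzero. Put $d_i=\|\Pj_T^\perp\av_i\|_2$. OLS selects an index outside $T$
maximizing $|\langle\rv,\av_i\rangle|/d_i$ \cite{rebollo}. Let $c>0$ be the largest
of these ratios on $S\setminus T$, and let $B=\sum_{i\in S}|h_i|d_i$. Since $\rv$
lies in the range of $\A_S$ and $\Pj_S\av_j=\A_S\h$,
\[
|\langle\rv,\av_j\rangle|\le cB,\qquad
\|\Pj_T\av_j\|_2\le\sum_{i\in S}|h_i|\sqrt{1-d_i^2}.
\]
The triangle inequality in $\mathbb R^2$ gives
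$B^2+\|\Pj_T\av_j\|_2^2\le\|\h\|_1^2<1$. Hence $B<d_j$, and $j$ is not selected.
The first claim follows by induction.

For the second claim, take $\x_S=(\A_S'\A_S)^{-1}\operatorname{sgn}(\h)$. Then
$|\langle\y,\av_i\rangle|\le1$ on $S$, while $\langle\y,\av_j\rangle=\|\h\|_1>1$.
The first selection is therefore incorrect. This remains true after a small
perturbation that makes all $K$ entries nonzero.
\end{proof}

The second lemma estimates $\|\h\|_1$ using both norms of $\E$.

\begin{lemma}\label{lem:cheb}
If $\mu_1(K)\le\mu$, $L\ge2$, and $L\delta^2<4$, then
\begin{equation}\label{eq:upper}
\Big(1-\frac{L\delta^2}{4}\Big)\|\h\|_1\le
\sum_{i=1}^{L-1}\mu^i+\frac{2\sqrt K(\delta/2)^L}{\sqrt{1-\delta^2}}.
\end{equation}
In the other direction,
\begin{equation}\label{eq:lower}
\|\h\|_1\ge(1-\delta^2)\|\A_S'\av_j\|_1-\frac{\sqrt K\,\delta^2}{2\sqrt{1-\delta^2}}.
\end{equation}
\end{lemma}

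\begin{proof}
Let $\pi(t)=2(\delta/2)^LT_L(t/\delta)$, where $T_L$ is the Chebyshev polynomial
of the first kind. Then $\pi$ is monic and $|\pi|\le2(\delta/2)^L$ on
$[-\delta,\delta]$. Its zeros are symmetric about the origin, so
\[
\pi(t)=t^L-\sigma_1t^{L-2}+\sigma_2t^{L-4}-\cdots,
\]
where the $\sigma_i$ are the elementary symmetric functions of the squares of
the positive zeros. We have $\sigma_1=L\delta^2/4<1$ and
$\sigma_{i+1}\le\sigma_1\sigma_i\le\sigma_i$. Every partial sum of
$1-\sigma_1+\sigma_2-\cdots$ therefore lies in $[1-L\delta^2/4,\,1]$. The number
$\pi(1)$ is such a partial sum, and so is each coefficient of
\[
q(t)=\frac{\pi(1)-\pi(t)}{1-t}=\sum_{i=0}^{L-1}q_it^i.
\]
Multiplying \eqref{eq:Gv} by $q(\E)$ gives
\begin{equation}\label{eq:identity}
\pi(1)\vv=\gamma\,q(\E)\e_j+\pi(\E)\vv.
\end{equation}
Equation~\eqref{eq:Gv} also gives $\vv_S=(\E\vv)_S$. Hence
$\|\vv\|_2^2\le1+\delta^2\|\vv\|_2^2$, and
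\[
\|(\pi(\E)\vv)_S\|_1\le\sqrt K\,\|\pi(\E)\|_2\|\vv\|_2
\le\frac{2\sqrt K(\delta/2)^L}{\sqrt{1-\delta^2}}.
\]
Now restrict \eqref{eq:identity} to $S$. The term $q_0\e_j$ disappears, and
$\|\E^i\e_j\|_1\le\mu^i$. This proves \eqref{eq:upper}.

For \eqref{eq:lower}, use $L=2$, so that $q(t)=1+t$ and $0<\pi(1)\le1$. By
\eqref{eq:identity}, it is enough to check that $\gamma\ge1-\delta^2$. On
$[-\delta,\delta]$ we have $1/(1-t)\le(1+t)/(1-\delta^2)$. Since $E_{jj}=0$, it
follows that $1/\gamma=(\G^{-1})_{jj}\le1/(1-\delta^2)$.
\end{proof}

The third lemma estimates $\|\h\|_1$ from the profile. Put
$D(\rho)=2\rho-\delta(1+\rho^2)$. For a list $N=(N_1,\ldots,N_L)$ of positive
integers, define
\begin{equation}\label{eq:Phi}
\Phi_N(\delta)=\min\ \frac{\delta}{1+\rho_1^2}\sum_{\ell=1}^L
\frac{N_\ell(\rho_1\cdots\rho_\ell)^2}{D(\rho_\ell)},
\qquad
C(N)=\sup\{\delta\in(0,1):\Phi_N(\delta)<1\},
\end{equation}
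where the minimum is over all $\rho_1,\ldots,\rho_L$ with $D(\rho_\ell)>0$. Each
$\rho_\ell$ ranges over a bounded interval with positive endpoints, and the
objective tends to infinity at the boundary, so the minimum exists. It can be
computed by $L$ scalar minimizations, starting from $\rho_L$. The objective is
continuous and increasing in $\delta$. Consequently,
\begin{equation}\label{eq:iff}
\Phi_N(\delta)<1\quad\text{if and only if}\quad\delta<C(N).
\end{equation}
For the empty profile we set $\Phi_N=0$ and $C(N)=1$.

\begin{lemma}\label{lem:layers}
If $j$ has profile $N$, then $\|\h\|_1^2\le\Phi_N(\delta)$.
\end{lemma}

\begin{proof}
The vector $\vv$ vanishes outside the connected component of $j$, so we may
assume $L\ge1$. Let $\vv_\ell$ agree with $\vv$ on $V_\ell$ and vanish elsewhere.
Put $m_\ell=\|\vv_\ell\|_2^2$, so that $m_0=1$, and put
$f_\ell=-\vv_{\ell-1}'\G\vv_\ell$, with $f_{L+1}=0$. Columns in distinct
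nonadjacent layers are orthogonal. Hence \eqref{eq:Gv} gives
$\vv_\ell'\G\vv_\ell=f_\ell+f_{\ell+1}$ for $\ell\ge1$.

For $\phi\in\mathbb R^{L+1}$, the squared norm of $\sum_\ell\phi_\ell\vv_\ell$ and
the value of the quadratic form $\G$ on this vector are thus
\begin{equation}\label{eq:forms}
M(\phi)=\sum_{\ell=0}^Lm_\ell\phi_\ell^2,\qquad
Q(\phi)=\phi_0^2+\sum_{\ell=1}^Lf_\ell c_\ell(\phi),
\end{equation}
where $c_1(\phi)=\phi_1^2-2\phi_0\phi_1$ and
$c_\ell(\phi)=(\phi_\ell-\phi_{\ell-1})^2$ for $\ell\ge2$. Suppose that
\begin{equation}\label{eq:match}
c_\ell(\phi)=c_\ell(\psi),\qquad 1\le\ell\le L.
\end{equation}
The RIP gives $Q(\phi)\ge(1-\delta)M(\phi)$ and $Q(\psi)\le(1+\delta)M(\psi)$. On
subtracting, every $f_\ell$ cancels, and we obtain
\[
\sum_{\ell=1}^L\omega_\ell m_\ell\le\delta(\phi_0^2+\psi_0^2),\qquad
\omega_\ell=(1-\delta)\phi_\ell^2-(1+\delta)\psi_\ell^2.
\]
If all $\omega_\ell>0$, the Cauchy--Schwarz inequality yields
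\begin{equation}\label{eq:Psi}
\|\h\|_1^2\le\Big(\sum_{\ell=1}^L\sqrt{N_\ell m_\ell}\Big)^2\le
\Psi(\phi,\psi):=\delta(\phi_0^2+\psi_0^2)\sum_{\ell=1}^L\frac{N_\ell}{\omega_\ell}.
\end{equation}

Given admissible $\rho_1,\ldots,\rho_L$, choose positive $p_0,\ldots,p_L$ with
$p_{\ell-1}/p_\ell=\rho_\ell$. For $\ell\ge1$, set
\begin{equation}\label{eq:choice}
\phi_\ell=\frac{p_\ell+p_{\ell-1}}2,\qquad
\psi_\ell=(-1)^\ell\,\frac{p_\ell-p_{\ell-1}}2.
\end{equation}
Then $\omega_\ell=p_\ell^2D(\rho_\ell)/2>0$. For $\ell\ge2$, both sides of
\eqref{eq:match} equal $(p_\ell-p_{\ell-2})^2/4$. For $\ell=1$, the condition is
$2(\phi_0\phi_1-\psi_0\psi_1)=p_0p_1$, whose solution of least norm is
\begin{equation}\label{eq:root}
(\phi_0,\psi_0)=\frac{p_0p_1}{p_0^2+p_1^2}\,(\phi_1,-\psi_1),\qquad
\phi_0^2+\psi_0^2=\frac{p_0^2}{2(1+\rho_1^2)}.
\end{equation}
With these choices, $\Psi(\phi,\psi)$ is the objective in \eqref{eq:Phi}.
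\end{proof}

\begin{remark}\label{rem:contains}
Lemma~\ref{lem:layers} contains \eqref{eq:kws} for all $K\ge2$. Write the
objective in \eqref{eq:Phi} as $\sum_\ell\lambda_\ell N_\ell$. With
$w=\rho_1+1/\rho_1\ge2$, we have $\lambda_1=\delta/(w(2-\delta w))$. Its minimum is
\[
\kappa(\delta)=
\begin{cases}
\delta^2,&\delta\le1/2,\\
\delta/(4-4\delta),&\delta\ge1/2,
\end{cases}
\]
and $K\kappa(\delta)=1$ exactly at $\delta=C_K$. Thus $C((K))=C_K$.

For a general profile, take a minimizer $\rho_1\le1$ of $\lambda_1$, and take
$\rho_\ell=\delta$ for $\ell\ge2$. The maximum of $D$ is $(1-\delta^2)/\delta$,
attained only at $1/\delta$. Hence
$\lambda_2/\lambda_1=\delta D(\rho_1)/(1-\delta^2)<1$, and the later ratios
$\lambda_{\ell+1}/\lambda_\ell$ equal $\delta^2$. It follows that
$\Phi_N(\delta)<K\kappa(\delta)$, and so $C(N)>C_K$, whenever
$\sum_\ell N_\ell\le K$ and $N\ne(K)$.
\end{remark}

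\begin{remark}
Tropp \cite{tropp} bounds $\|\h\|_1$ by a Neumann series. Approximating an
inverse by polynomials on its spectrum, as in Lemma~\ref{lem:cheb}, is the device
used by Demko, Moss, and Smith \cite{demko} for band matrices. Applying the lower
and upper RIP bounds to two related vectors comes from \cite{mo,wen,kws}. In
Lemma~\ref{lem:layers} these vectors are weighted layer by layer, and
\eqref{eq:forms} is a discrete form of the standard IMS localization formula.
\end{remark}

The last lemma turns a tridiagonal matrix into a counterexample. The examples of
\cite{kws} correspond to $L=1$, up to the sign of one column.

\begin{lemma}\label{lem:lift}
Let $N_0=1$, and let $N_1,\ldots,N_L$ be positive integers with sum $K$. Let $\J$
be a symmetric tridiagonal matrix with $\|\J\|_2<1$, diagonal entries
$b_0,\ldots,b_L$, and off-diagonal entries $a_1,\ldots,a_L>0$. Assume that
$b_\ell=0$ whenever $N_\ell=1$. The system
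\begin{equation}\label{eq:u}
u_0=1,\qquad (1-b_\ell)u_\ell=a_\ell u_{\ell-1}+a_{\ell+1}u_{\ell+1}
\quad(1\le\ell\le L)
\end{equation}
has a unique solution, which is nonnegative; terms with indices out of range are
omitted. There is a matrix $\A$ with $K+1$ unit-norm columns whose first column
has profile $N$, and for which
\begin{equation}\label{eq:liftconst}
\delta_{K+1}=\|\J\|_2,\qquad
\mu_1(K)=\max_{0\le\ell\le L}\Big(a_\ell\sqrt{\tfrac{N_{\ell-1}}{N_\ell}}
+|b_\ell|+a_{\ell+1}\sqrt{\tfrac{N_{\ell+1}}{N_\ell}}\Big).
\end{equation}
If $\sum_{\ell\ge1}\sqrt{N_\ell}\,u_\ell\ge1$, then OLS fails for a vector
supported on the other $K$ columns.
\end{lemma}

\begin{proof}
Delete row and column $0$ from $\Id-\J$. The resulting matrix $\mathbf H$ is
positive definite with nonpositive off-diagonal entries, so $\mathbf H^{-1}$ is
entrywise nonnegative. This proves the claim about \eqref{eq:u}.

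Take disjoint sets $V_\ell$ of size $N_\ell$, with $V_0=\{1\}$. Let $\E$ have the
entry $a_\ell/\sqrt{N_{\ell-1}N_\ell}$ between $V_{\ell-1}$ and $V_\ell$, the entry
$b_\ell/(N_\ell-1)$ between distinct indices of $V_\ell$, and zeros elsewhere. On
the span of the normalized indicators of the layers, $\E$ acts as $\J$. On
vectors supported in $V_\ell$ with sum zero, it is multiplication by
$-b_\ell/(N_\ell-1)$. Hence $\|\E\|_2=\|\J\|_2$, and $\A=(\Id-\E)^{1/2}$ has
unit-norm columns and satisfies \eqref{eq:liftconst}.

Let $S=V_1\cup\cdots\cup V_L$ and $j=1$. By \eqref{eq:u},
$h_i=-u_\ell/\sqrt{N_\ell}$ on $V_\ell$. Set $\x_S=(\A_S'\A_S)^{-1}\mathbf 1$. Its
coordinates in the basis of normalized indicators are
$\mathbf H^{-1}(\sqrt{N_\ell})_{\ell\ge1}$, so all $K$ entries are positive. We
have $\langle\y,\av_i\rangle=1$ on $S$, and
\[
|\langle\y,\av_1\rangle|=|\h'\mathbf 1|=\sum_{\ell\ge1}\sqrt{N_\ell}\,u_\ell\ge1.
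\]
OLS selects index $1$ first, by the tie-breaking rule in the case of equality.
It therefore cannot find all of $S$ in $K$ iterations.
\end{proof}

\section{Exact Recovery by OLS in $K$ Iterations}

We begin with the guarantee that combines the RIP constant with the cumulative
coherence.

\begin{theorem}\label{thm:suff}
Let $\A$ have unit-norm columns and $\mu_1(K)\le\mu$. Suppose that
\begin{equation}\label{eq:main}
\sum_{i=1}^{L-1}\mu^i+2\sqrt K\Big(\frac{\delta_{K+1}}2\Big)^L
+(L-1)\delta_{K+1}^2<1
\end{equation}
for some integer $L\ge1$, where $K\ge4$ if $L=1$. Then OLS recovers every
$K$-sparse vector within $K$ iterations.
\end{theorem}

\begin{proof}
Put $\delta=\delta_{K+1}$, which is less than $1$ by \eqref{eq:main}. The case
$\delta=0$ is trivial. By Lemma~\ref{lem:erc}, we must show that $\|\h\|_1<1$ for
all $S$ and $j$. There are three cases.
\begin{itemize}
\item[(i)] $L=1$. Here $\delta<1/\sqrt K\le1/2$. Lemma~\ref{lem:layers} and
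Remark~\ref{rem:contains} give $\|\h\|_1^2\le K\delta^2<1$.

\item[(ii)] $L\ge2$ and $\mu<1/2$. From $\vv_S=(\E\vv)_S$ we get
$\|\h\|_1\le\mu(1+\|\h\|_1)$, and hence $\|\h\|_1<1$.

\item[(iii)] $L\ge2$ and $\mu\ge1/2$. Put $X=2\sqrt K(\delta/2)^L$. By
\eqref{eq:main}, $X<1/2$ and $(L-1)\delta^2<1/2$. In particular, $L\delta^2<4$ and
$(1-\delta^2)^{-1/2}\le1+\delta^2$. The right-hand side of \eqref{eq:upper} is
thus at most
\[
\sum_{i=1}^{L-1}\mu^i+X+\frac{\delta^2}2
<1-\Big(L-\frac32\Big)\delta^2\le1-\frac{L\delta^2}4.
\]
Lemma~\ref{lem:cheb} now gives $\|\h\|_1<1$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
For $L=2$, condition \eqref{eq:main} reads
$\mu_1(K)+(1+\sqrt K/2)\delta_{K+1}^2<1$. Conversely, \eqref{eq:lower} and
Lemma~\ref{lem:erc} show that OLS fails for some $K$-sparse vector whenever
\[
(1-\delta_{K+1}^2)\,\mu_1(K)>1+
\frac{\sqrt K\,\delta_{K+1}^2}{2\sqrt{1-\delta_{K+1}^2}}.
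\]
So, throughout the range $\delta_{K+1}=o(K^{-1/4})$, the requirement $\mu_1(K)<1$
is necessary and sufficient for each individual matrix, up to an $o(1)$ change
in $\mu_1(K)$.
\end{remark}

We next show that Theorem~\ref{thm:suff} has the optimal exponent and leading
constant in every regime.

\begin{theorem}\label{thm:nec}
Fix $\mu>1/2$. Let $L$ be the least positive integer with
$\mu+\cdots+\mu^L\ge1$, and put $\tau=1-\sum_{i=1}^{L-1}\mu^i$. Then, as
$K\to\infty$,
\[
C_K(\mu)=(2+o(1))\Big(\frac{\tau}{2\sqrt K}\Big)^{1/L}.
\]
\end{theorem}

\begin{proof}
Note that $0<\tau\le\mu^L$. Put $\delta=2(\tau/(2\sqrt K))^{1/L}$, which tends to
zero. If $\delta_{K+1}\le(1-\varepsilon)\delta$ for a fixed $\varepsilon>0$, the
left-hand side of \eqref{eq:main} is at most
$1-\tau+(1-\varepsilon)^L\tau+o(1)$, which is less than $1$ for large $K$. Hence
$C_K(\mu)\ge(1-o(1))\delta$.

For the reverse inequality we use Lemma~\ref{lem:lift}. If $L=1$, take $N_1=K$,
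$a_1=1/\sqrt K$, and $b_0=b_1=0$. Then $\mu_1(K)=1\le\mu$, $\delta_{K+1}=\delta$,
and OLS fails.

Let $L\ge2$. Set $\alpha_1=\alpha_L=\delta/\sqrt2$, and $\alpha_\ell=\delta/2$ for
$1<\ell<L$. The tridiagonal matrix with zero diagonal and off-diagonal entries
$\alpha_\ell$ has the positive eigenvector $(1/\sqrt2,1,\ldots,1,1/\sqrt2)$ with
eigenvalue $\delta$. Its norm is therefore $\delta$. Moreover,
\begin{equation}\label{eq:product}
\alpha_1\cdots\alpha_L=2(\delta/2)^L=\tau/\sqrt K.
\end{equation}
Choose the layer sizes
\[
N_\ell=\Big\lceil\frac{\mu^{2\ell}}{(\alpha_1\cdots\alpha_\ell)^2}\Big\rceil
\quad(1\le\ell<L),\qquad N_L=K-\sum_{\ell=1}^{L-1}N_\ell.
\]
Each $N_\ell$ has order $\delta^{-2\ell}$, and $N_L=(1-o(1))K$. Define
\[
g_\ell=\mu-\delta^{3/2}\quad(\ell<L),\qquad
g_L=\frac{\tau}{\mu^{L-1}}-\delta^{3/2},\qquad
a_\ell=g_\ell\sqrt{\frac{N_{\ell-1}}{N_\ell}}.
\]
Finally, let $b_L=\delta^{5/4}$, and $b_\ell=0$ for $\ell<L$. We check three
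properties for large $K$.
\begin{itemize}
\item[(i)] By the choice of the $N_\ell$ and \eqref{eq:product},
$a_\ell=(1+o(1))\alpha_\ell$ for every $\ell$. Also $b_L=o(\delta)$. Thus
$\delta_{K+1}=\|\J\|_2=(1+o(1))\delta$.

\item[(ii)] For $\ell<L$, the expression in \eqref{eq:liftconst} is
$g_{\ell+1}+O(\delta^2)\le\mu-\delta^{3/2}+O(\delta^2)$. For $\ell=L$ it is $o(1)$.
Hence $\mu_1(K)\le\mu$.

\item[(iii)] By \eqref{eq:u},
$(1-b_\ell)\sqrt{N_\ell}\,u_\ell\ge g_\ell\sqrt{N_{\ell-1}}\,u_{\ell-1}$. Therefore
\[
\sum_{\ell=1}^L\sqrt{N_\ell}\,u_\ell\ge
\sum_{\ell=1}^{L-1}g_1\cdots g_\ell+\frac{g_1\cdots g_L}{1-b_L}
\ge1+\tau\delta^{5/4}-O(\delta^{3/2})>1.
\]
\end{itemize}
By Lemma~\ref{lem:lift}, OLS fails on this matrix. Thus
$C_K(\mu)\le(1+o(1))\delta$.
\end{proof}

\begin{remark}
In the construction with $L\ge2$, multiply $\E$ by a fixed $t<1$ such that
$t\mu>1/2$. For large $K$, the resulting matrix satisfies \eqref{eq:main}. It
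violates \eqref{eq:tropp}, and its RIP constant exceeds the bound in
\eqref{eq:kws} by a factor of order $K^{(L-1)/(2L)}$.
\end{remark}

We now turn to the overlap graph, where the threshold can be found exactly for
finite $K$.

\begin{theorem}\label{thm:profile}
Let $\A$ have unit-norm columns, let $|S|=K$, and let $N(j)$ be the profile of
$j\notin S$. If
\[
\delta_{K+1}<\min_{j\notin S}C(N(j)),
\]
then OLS recovers every vector supported in $S$ within $K$ iterations. For
$K\ge2$, this bound is at least $C_K$. It is strictly larger unless some column
outside $S$ is nonorthogonal to all $K$ columns of $\A_S$.
\end{theorem}

\begin{proof}
The recovery claim follows from Lemmas~\ref{lem:erc} and~\ref{lem:layers} and
\eqref{eq:iff}. The comparison with $C_K$ is Remark~\ref{rem:contains}.
\end{proof}

The constant $C(N)$ cannot be increased if every layer has at least two elements.

\begin{theorem}\label{thm:profilenec}
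Let $N_1,\ldots,N_L\ge2$ be integers with sum $K$, and let $\delta^*\in[C(N),1)$.
There are a matrix $\A$ with unit-norm columns and $\delta_{K+1}=\delta^*$, and a
$K$-sparse vector $\x$, such that every index outside the support has profile $N$
or the empty profile, and OLS fails to recover $\x$ in $K$ iterations.
\end{theorem}

\begin{proof}
For $L=1$ this is \cite[Theorem~2]{kws}, whose examples have profile $(K)$. Let
$L\ge2$ and $\delta=C(N)$, so that $\Phi_N(\delta)\ge1$ by \eqref{eq:iff}. It is
enough to give an example with $\delta_{K+1}=\delta$. Indeed, we can then append
two unit columns that have inner product $\delta^*$ and are orthogonal to all the
others. We build the example from a minimizer $(\rho_\ell)$ of \eqref{eq:Phi} in
three steps.
\begin{itemize}
\item[(i)] \emph{Every $\rho_\ell$ is less than $1$.} For $\ell\ge2$, the objective
depends on $\rho=\rho_\ell$ through a positive multiple of
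$N_\ell\rho^2/D(\rho)+W\rho^2$, where $W\ge0$. This is strictly increasing for
$\rho\ge\delta$, so $\rho_\ell\le\delta$. As a function of $\rho=\rho_1$, the
objective is a positive multiple of
\[
\frac{N_1}{w(2-\delta w)}+\frac{W\rho^2}{1+\rho^2},\qquad
w=\rho+\frac1\rho,\quad W>0.
\]
Replacing $\rho>1$ by $1/\rho$ decreases it, and its derivative at $\rho=1$ is
positive. Hence $\rho_1<1$.

Define $(\phi,\psi)$ by \eqref{eq:choice} and \eqref{eq:root}. The $p_\ell$ are
strictly increasing. Hence $\phi_\ell>0$ and $(-1)^\ell\psi_\ell>0$ for
$0\le\ell\le L$, and $\phi_\ell>\phi_{\ell-1}$ for $\ell\ge2$.

\item[(ii)] \emph{Lagrange multipliers.} Near this point, the constraints
\eqref{eq:match} with $\ell\ge2$ are equivalent to
\[
\phi_\ell-(-1)^\ell\psi_\ell=\phi_{\ell-1}+(-1)^{\ell-1}\psi_{\ell-1}.
\]
All nearby solutions therefore have the form \eqref{eq:choice}. Since
\eqref{eq:root} has least norm, $(\phi,\psi)$ is a local minimizer of $\Psi$
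subject to \eqref{eq:match}. The $\ell$-th constraint has nonzero derivative in
$\phi_{\ell-1}$ and does not involve earlier coordinates, so the constraint
gradients are linearly independent.

Set $m_0=1$ and, for $\ell\ge1$,
\[
m_\ell=\frac{\delta(\phi_0^2+\psi_0^2)}{\sum_{i=1}^LN_i/\omega_i}\cdot
\frac{N_\ell}{\omega_\ell^2}.
\]
Then
\begin{equation}\label{eq:attain}
\Big(\sum_{\ell=1}^L\sqrt{N_\ell m_\ell}\Big)^2=\Psi(\phi,\psi)
=\Phi_N(\delta)\ge1.
\end{equation}
With the $m_\ell$ held fixed, the gradient of
$\delta(\phi_0^2+\psi_0^2)-\sum_{\ell\ge1}m_\ell\omega_\ell$ at our point is a
positive multiple of $\nabla\Psi$. Hence there are multipliers $f_1,\ldots,f_L$
for which
\[
\delta(\phi_0^2+\psi_0^2)-\sum_{\ell\ge1}m_\ell\omega_\ell
+\sum_{\ell\ge1}f_\ell\big(c_\ell(\phi)-c_\ell(\psi)\big)
\]
is stationary there. Define $M$ and $Q$ by \eqref{eq:forms} with these $m_\ell$ and
$f_\ell$, and let $\mathbf M$ and $\mathbf Q$ be their symmetric matrices. The last
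expression equals $Q(\phi)-(1-\delta)M(\phi)+(1+\delta)M(\psi)-Q(\psi)$. Therefore
\begin{equation}\label{eq:eig}
\mathbf Q\phi=(1-\delta)\mathbf M\phi,\qquad
\mathbf Q\psi=(1+\delta)\mathbf M\psi.
\end{equation}

\item[(iii)] \emph{The tridiagonal matrix.} Row $0$ of the first equation gives
$f_1=\delta\phi_0/\phi_1>0$. For $\ell\ge2$, summing its rows $\ell,\ldots,L$ gives
\[
f_\ell(\phi_\ell-\phi_{\ell-1})=(1-\delta)\sum_{i\ge\ell}m_i\phi_i>0.
\]
Thus $\J=\Id-\mathbf M^{-1/2}\mathbf Q\mathbf M^{-1/2}$ is tridiagonal with $b_0=0$
and positive off-diagonal entries $f_\ell/\sqrt{m_{\ell-1}m_\ell}$. By
\eqref{eq:eig}, it has a positive eigenvector with eigenvalue $\delta$ and a
strictly alternating eigenvector with eigenvalue $-\delta$. Let
$\boldsymbol\Sigma=\operatorname{diag}((-1)^\ell)$. The Perron--Frobenius theorem,
applied to $\J$ and $-\boldsymbol\Sigma\J\boldsymbol\Sigma$ after adding a multiple
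of $\Id$, shows that these are the extreme eigenvalues. So $\|\J\|_2=\delta$.

Finally, $\mathbf Q\mathbf 1$ vanishes in rows $1,\ldots,L$, so
$u_\ell=\sqrt{m_\ell}$ solves \eqref{eq:u}. Lemma~\ref{lem:lift} and
\eqref{eq:attain} give the counterexample.\qedhere
\end{itemize}
\end{proof}

Theorem~\ref{thm:profile} has two explicit consequences in which the bound does
not involve $K$. For $d\ge2$, consider the matrices in which each column is
nonorthogonal to at most $d$ others. Let $\Delta_d$ be the infimum of
$\delta_{K+1}$ over all $K$ and all such matrices on which OLS fails for some
$K$-sparse vector. Condition~\eqref{eq:tropp} and the Cauchy--Schwarz inequality
give $\Delta_d\ge1/(2\sqrt d)$. The correct constant is $4/\sqrt{27}=0.769\ldots$

\begin{corollary}\label{cor:degree}
For every $d\ge2$,
\[
27d-3-\frac{3}{2(d-1)}\le\frac{16}{\Delta_d^2}\le27d-3+\frac{4}{3(d-1)}.
\]
In particular, $\delta_{K+1}\le4/\sqrt{27d}$ ensures recovery within $K$
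iterations for these matrices, for every $K$.
\end{corollary}

\begin{proof}
Every profile satisfies $N_\ell\le d(d-1)^{\ell-1}$. Take all $\rho_\ell=\sqrt t$,
where $t=1/(3(d-1))$. Then $\sum_\ell N_\ell t^\ell\le3dt/2=(1+3t)/2$. This choice
is admissible and gives $\Phi_N(\delta)<1$ whenever
\[
\delta<\delta_-:=\frac{4\sqrt t\,(1+t)}{3+7t+2t^2}.
\]
Hence $\Delta_d\ge\delta_-$. The upper estimate follows from
\[
\frac{16}{\delta_-^2}=\frac1t\Big(3+4t-\frac{2t^2}{1+t}\Big)^2
\le\frac9t+24+4t=27d-3+\frac4{3(d-1)}.
\]

For the other estimate, put $Z=2\sqrt d+\sqrt{d-1}$ and
$\delta_+=4/(\sqrt3(Z+1/Z))$, and fix $\delta\in(\delta_+,1)$. Let $\J$ have zero
diagonal, $a_1=\sqrt3\delta/2$, and $a_\ell=\sqrt3\delta/4$ for $2\le\ell\le L$.
Adding the inequalities
\[
2a_1|\xi_0\xi_1|\le\delta\big(\xi_0^2+\tfrac34\xi_1^2\big),\qquad
2a_\ell|\xi_{\ell-1}\xi_\ell|\le
\delta\big(\tfrac14\xi_{\ell-1}^2+\tfrac34\xi_\ell^2\big)\quad(\ell\ge2)
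\]
shows that $\|\J\|_2\le\delta$ for every $L$, including $L=\infty$.

Take the ball of radius $L$ in the $d$-regular tree, so that
$N_\ell=d(d-1)^{\ell-1}$. Let $\E$ have the weight $a_\ell\sqrt{N_{\ell-1}/N_\ell}$
on each edge between depths $\ell-1$ and $\ell$. It acts as $\J$ on vectors that
are constant on layers. Its Perron vector is such a vector by symmetry, so
$\|\E\|_2\le\delta$. The failure argument of Lemma~\ref{lem:lift} uses only the
action on these vectors, and so it applies to $\A=(\Id-\E)^{1/2}$.

For $L=\infty$, the square-summable solution of \eqref{eq:u} is $u_\ell=2z^\ell$
for $\ell\ge1$, where $z\in(0,1)$ satisfies $z+1/z=4/(\sqrt3\delta)$. Since
$z>1/Z$,
\[
\sum_{\ell\ge1}\sqrt{N_\ell}\,u_\ell>\frac{2\sqrt d}{Z-\sqrt{d-1}}=1.
\]
The solutions for finite $L$ increase to this one, because their Neumann series
have nonnegative terms. OLS therefore fails for some finite $L$, and
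$\Delta_d\le\delta_+$. Using $\sqrt{d(d-1)}\ge d-\frac12-\frac1{8(d-1)}$, we obtain
\[
\frac{16}{\delta_+^2}\ge3Z^2+6\ge27d-3-\frac3{2(d-1)}.\qedhere
\]
\end{proof}

The second consequence covers convolutional dictionaries. For these, Papyan,
Sulam, and Elad \cite{papyan} gave coherence guarantees in which the number of
nonzeros per window replaces $K$. We obtain an RIP guarantee of the same kind.

\begin{corollary}\label{cor:conv}
Suppose that each column has an integer position, and that columns whose
positions differ by $w$ or more are orthogonal. Suppose also that $|S|=K$ and
that any $2w-1$ consecutive positions carry at most $k$ indices of $S$, where
$k\ge3$. If $\delta_{K+1}\le1/\sqrt{k+2}$, then OLS recovers every vector supported
in $S$ within $K$ iterations. The conclusion can fail when
$\delta_{K+1}=1/\sqrt k$.
\end{corollary}

\begin{proof}
The first $\ell$ layers lie within $2\ell(w-1)+1\le\ell(2w-1)$ consecutive
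positions, so $N_1+\cdots+N_\ell\le\ell k$. Let $\delta=1/\sqrt{k+2}$, and take all
$\rho_\ell=\rho$, where $\rho<1$ solves $\rho+1/\rho=1/\delta$. Then $D(\rho)=\rho$.
Summation by parts gives $\sum_\ell N_\ell\rho^{2\ell}\le k\rho^2/(1-\rho^2)$, and
hence
\[
\Phi_N(\delta)\le\frac{k\delta^2}{1-\rho^2}.
\]
Since $k\ge3$, we have $\rho^2\le(3-\sqrt5)/2<\sqrt2-1$. Thus
$\rho^2=\delta^2(1+\rho^2)^2<2\delta^2=1-k\delta^2$, so $\Phi_N(\delta)<1$, and
Theorem~\ref{thm:profile} applies. For the last claim, take the example for $L=1$
in Theorem~\ref{thm:nec} with $K=k$, and give all columns the same position.
\end{proof}

\section{Conclusion}

We have shown that the condition $\delta_{K+1}<1/\sqrt K$ for $K$-iteration OLS is
the first member of the family \eqref{eq:main}. For each fixed bound $\mu>1/2$ on
the cumulative coherence, this family gives the optimal RIP threshold
\eqref{eq:limit} up to a factor $1+o(1)$. The threshold exceeds $1/\sqrt K$ by a
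power of $K$ as soon as $\mu<1$. Its exact value for finite $K$ and $\mu<1$ is not
determined here.

We also obtained a threshold $C(N)$ for every overlap profile. It is exact when
all layers have at least two elements, and it equals $C_K$ for a single layer of
size $K\ge2$. All our sufficient conditions imply $\|\h\|_1<1$, so by \cite{tropp}
they also hold for OMP and basis pursuit.

\begin{thebibliography}{99}

\bibitem{chen} S.~Chen, S.~A. Billings, and W.~Luo, ``Orthogonal least squares
methods and their application to non-linear system identification,''
\emph{Int. J. Control}, vol.~50, no.~5, pp.~1873--1896, 1989.

\bibitem{rebollo} L.~Rebollo-Neira and D.~Lowe, ``Optimized orthogonal matching
pursuit approach,'' \emph{IEEE Signal Process. Lett.}, vol.~9, no.~4,
pp.~137--140, 2002.

\bibitem{candes} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,''
\emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

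\bibitem{wangli} J.~Wang and P.~Li, ``Recovery of sparse signals using multiple
orthogonal least squares,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~8,
pp.~2049--2062, 2017.

\bibitem{wen} J.~Wen, J.~Wang, and Q.~Zhang, ``Nearly optimal bounds for
orthogonal least squares,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~20,
pp.~5347--5356, 2017.

\bibitem{kws} J.~Kim, J.~Wang, and B.~Shim, ``On the fundamental recovery limit
of orthogonal least squares,'' arXiv:1910.10976, 2019.

\bibitem{zhang} T.~Zhang, ``Sparse recovery with orthogonal matching pursuit
under RIP,'' arXiv:1005.2249, 2010.

\bibitem{livshitz} E.~Livshitz and V.~Temlyakov, ``Sparse approximation and
recovery by greedy algorithms,'' arXiv:1303.3595, 2013.

\bibitem{li} H.~Li, J.~Zhang, J.~Wen, and D.~Li, ``Required number of iterations
for sparse signal recovery via orthogonal least squares,''
\emph{J. Comput. Math.}, vol.~41, no.~1, pp.~1--17, 2023.

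\bibitem{herzet} C.~Herzet, A.~Dr\'emeau, and C.~Soussen, ``Relaxed recovery
conditions for OMP/OLS by exploiting both coherence and decay,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, pp.~459--470, 2016.

\bibitem{schnass} K.~Schnass, ``Average performance of orthogonal matching
pursuit (OMP) for sparse approximation,'' arXiv:1809.06684, 2018.

\bibitem{tropp} J.~A. Tropp, ``Greed is good: Algorithmic results for sparse
approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10,
pp.~2231--2242, 2004.

\bibitem{soussen} C.~Soussen, R.~Gribonval, J.~Idier, and C.~Herzet, ``Joint
$k$-step analysis of orthogonal matching pursuit and orthogonal least squares,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~3158--3174, 2013.

\bibitem{demko} S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for
inverses of band matrices,'' \emph{Math. Comp.}, vol.~43, pp.~491--499, 1984.

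\bibitem{mo} Q.~Mo, ``A sharp restricted isometry constant bound of orthogonal
matching pursuit,'' arXiv:1501.01708, 2015.

\bibitem{papyan} V.~Papyan, J.~Sulam, and M.~Elad, ``Working locally thinking
globally: Theoretical guarantees for convolutional sparse coding,''
\emph{IEEE Trans. Signal Process.}, vol.~65, no.~21, pp.~5687--5701, 2017.

\end{thebibliography}

\end{document}
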